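# Iterated Base-Matroids and the Number of Steps to the Uniform Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

The base-matroid construction can be repeated, choosing at each step a base of the current matroid. We show that every connected matroid of rank $n\ge 2$ can be turned into the uniform matroid in $\lceil\log_2(n+2)\rceil$ steps, that $n+1$ steps suffice if only bases of the original matroid may be chosen, and that at most $n(n+1)/2$ steps can change the matroid. Each bound is attained by a graphic matroid for every $n\ge2$. Bases meeting the logarithmic bound can be found in polynomial time from an independence oracle, whereas minimizing the number of steps for a prescribed first base is NP-hard.

**Key words:** Matroids, Base-Matroids, Cyclic Flats, Fundamental Graphs

## 1 Introduction

We study what happens when the *base-matroid* construction of Dell'Amico, Maffioli and Malucelli [4] is applied again and again. For matroid terminology we follow [11].

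A base $B$ of a matroid $M$ of rank $n$ *saturates* a closed set $\theta$ if $|B\cap\theta|=r(\theta)$. The base-matroid $M_B$ keeps the rank constraints of the saturated closed sets and drops all the others. One can now choose a base of $M_B$, which need not be a base of $M$, and repeat. How fast, and how slowly, can this process arrive at the uniform matroid? The construction acts separately on the summands of a direct sum, so the question concerns connected matroids.

Our main result, stated in Section 2, is that for $n\ge2$ the fastest process takes exactly $\lceil\log_2(n+2)\rceil$ steps in the worst case, however large the ground set is. If the first base is prescribed, as the target base of an inverse problem is, the exact value is $1+\lceil\log_2(n+1)\rceil$. Section 3 gives a polynomial algorithm meeting these bounds. In Section 4 we show that the worst case becomes $n+1$ when all the bases are taken from $M$, that the slowest process takes $\binom{n+1}{2}$ effective steps, and that it is NP-complete to decide whether two steps, the first one prescribed, are enough.

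The iteration is mentioned in the concluding section of [4], where it is asserted without proof that it can be carried out $n$ times and ends at the uniform matroid. Our results show that $n$ iterations after the first is the right figure when the bases come from $M$, but that in general the two extremes are logarithmic and quadratic. We know of no other work on the iteration; the papers [9, 10] study a single step, and in particular when $M_B$ is isomorphic to $M$. Base-matroids are the *fundamental transversal matroids* (see [1]). The matroid $M_B$ is uniform exactly when all the fundamental circuits of $B$ are spanning; such *free bases* are the ones created by relaxing a circuit-hyperplane [5]. Two ideas in Section 3 are borrowed from graph theory: the doubling schedule used in broadcasting [7], and $st$-numbering [8].

## 2 Iterated base-matroids

Let $M$ be a matroid on $E$ with rank function $r$, and let $m=|E|$ and $n=r(E)$. We write $S+e$ and $S-e$ for $S\cup\{e\}$ and $S\setminus\{e\}$. A set $S$ is independent in $M_B$ if $|S\cap\theta|\le r(\theta)$ for every closed set $\theta$ saturated by $B$; this defines a matroid [4].

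For $x\notin B$, let $\gamma(x)+x$ be the unique circuit in $B+x$, with $\gamma(x)\subseteq B$. The *fundamental graph* $G(M,B)$ is the bipartite graph with sides $E\setminus B$ and $B$ in which each $x\notin B$ is joined to the elements of $\gamma(x)$. It coincides with $G(M^*,E\setminus B)$, and it is connected if and only if $M$ is connected [11].

A set is *cyclic* if it is a union of circuits. We denote by $\mathcal Z(M)$ the family of cyclic closed sets. Since the closure of a circuit is cyclic, $S$ is independent if and only if $|S\cap Z|\le r(Z)$ for all $Z\in\mathcal Z(M)$.

**Definition 2.1** *A* sequence *of length $k$ for $M$ is a list $B_1,\dots,B_k$ such that $B_j$ is a base of $M^{j-1}$, where $M^0=M$ and $M^j=(M^{j-1})_{B_j}$. It is* complete *if $M^k$ is uniform. We denote by $d(M)$ the least length of a complete sequence, and by $d(M,B)$ the least length of one with $B_1=B$.*

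**Theorem 2.1** *Let $M$ be a connected matroid of rank $n\ge2$. Then*

*(a) $d(M)\le\lceil\log_2(n+2)\rceil$;*

*(b) $d(M,B)\le 1+\lceil\log_2(n+1)\rceil$ for every base $B$.*

*For every $n\ge2$, each bound is attained by a graphic matroid. Given an independence oracle, complete sequences within these bounds can be found in polynomial time.*

The proof is completed in Section 3.3. We first describe the effect of one step and establish the lower bounds.

### 2.1 General properties

For $J\subseteq B$, let
$$\theta(J)=J\cup\{x\notin B:\gamma(x)\subseteq J\}.$$
This is the closure of $J$, and the sets $\theta(J)$ are exactly the closed sets saturated by $B$. The first property is essentially the known description of fundamental transversal matroids by their cyclic flats [1].

**Property 2.1** *The base $B$ has the same fundamental circuits in $M$ and in $M_B$. The family $\mathcal Z(M_B)$ consists of the members of $\mathcal Z(M)$ saturated by $B$, with unchanged ranks.*

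**Proof.** Independent sets of $M$ are independent in $M_B$, and $E$ is saturated, so $B$ is a base of $M_B$. The set $\gamma(x)+x$ violates the constraint of $\theta(\gamma(x))$, so it remains a circuit. The set $\theta(J)$ has rank $|J|$, and is cyclic exactly when $J$ is the union of the sets $\gamma(x)$ it contains. Hence the two matroids have the same saturated cyclic closed sets, with the same ranks.

It remains to show that every $Z\in\mathcal Z(M_B)$ is saturated. A circuit $C$ of $M_B$ has more than $|J|$ elements in some $\theta(J)$. By minimality $C\subseteq\theta(J)$ and $|C|=|J|+1$, so the closure of $C$ in $M_B$ is $\theta(J)$. Thus $Z$ is a union of sets $\theta(J)$, and is spanned by $Z\cap B$. □

It follows that
$$\mathcal Z(M^k)=\{Z\in\mathcal Z(M): |Z\cap B_j|=r(Z)\text{ for }j=1,\dots,k\}. \tag{1}$$

From now on $B=B_1$ is the first base, $X=E\setminus B$ and $G=G(M,B)$. All later bases will be described by comparison with this fixed $B$.

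**Definition 2.2** *In $M^k$, $k\ge1$, we write $u\to v$ if every member of $\mathcal Z(M^k)$ containing $u$ contains $v$. We call $u$ and $v$* equivalent *if $u\to v$ and $v\to u$. A* round *is a set of disjoint pairs $(x_i,y_i)$ with $x_i\in X$, $y_i\in B$ and $x_i\to y_i$.*

The relation $u\to v$ is usually read "$u$ is freer than $v$" (see, e.g., [3]). It is reflexive and transitive and, by (1), it persists at all later steps. We also use the arrow for sets of mutually equivalent elements.

**Property 2.2** *The following hold in $M^k$, for $k\ge1$.*

*(i) If $x\in X$ and $y\in B$ are adjacent in $G$, then $x\to y$.*

*(ii) Given a round, the set $B'$ obtained from $B$ by replacing each $y_i$ with $x_i$ is a base. It saturates $Z\in\mathcal Z(M^k)$ if and only if $y_i\in Z$ implies $x_i\in Z$ for all $i$. In particular, the choice $B_{k+1}=B'$ makes $x_i$ and $y_i$ equivalent.*

*(iii) Every base arises from a round in this way.*

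*(iv) If $S$ is a set of mutually equivalent elements, and every other element has a $G$-neighbour in $S$, then $M^k$ is uniform.*

**Proof.** Every $Z\in\mathcal Z(M^k)$ has the form $\theta(J)$, which gives (i). Since $x_i\to y_i$, we have
$$|B'\cap Z|=r(Z)-|\{i: y_i\in Z,\ x_i\notin Z\}|,$$
which gives (ii).

For any base $B'$, Brualdi's exchange theorem [2] provides a bijection $a$ from $B'\setminus B$ to $B\setminus B'$ such that each $B-a(x)+x$ is a base. A set $Z\in\mathcal Z(M^k)$ containing $x$ but not $a(x)$ would contain $r(Z)+1$ elements of this base. Hence $x\to a(x)$, which gives (iii).

In (iv) we have $x\to S\to y$ for all $x\in X$ and $y\in B$. The closure of any circuit meets $X$, so it contains $B$. Thus all circuits are spanning. □

### 2.2 Lower bounds

**Property 2.3** *Let $Z_1,\dots,Z_p$ be disjoint circuits of $M$, each closed and of rank less than $n$. Given a sequence, let $\ell_j$ be the number of them not in $\mathcal Z(M^j)$. Then*
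$$\ell_{j+1}\le 2\ell_j+(m-n-p),$$
*and $M^j$ is uniform only if $\ell_j=p$.*

**Proof.** The base $B_{j+1}$ omits at least one element from each of the $p-\ell_j$ remaining circuits, and at least two from each of the $\ell_{j+1}-\ell_j$ among them that it does not saturate. Hence $(p-\ell_j)+(\ell_{j+1}-\ell_j)\le m-n$. Finally, a remaining $Z_i$ is dependent and not spanning in $M^j$. □

Let $D_n$, $n\ge2$, be the graphic matroid of a cycle of length $n+1$ with every edge doubled. Its parallel pairs give $p=n+1$ and $m-n-p=1$. Thus $\ell_j\le 2^j-1$, and
$$d(D_n)\ge\lceil\log_2(n+2)\rceil. \tag{2}$$

Let $D'_n$ be obtained by deleting one element, and let $B$ contain one element from each of the $n$ remaining pairs. Again $m-n-p=1$, but now $\ell_1=0$. Thus $\ell_j\le2^{j-1}-1$, and
$$d(D'_n,B)\ge 1+\lceil\log_2(n+1)\rceil. \tag{3}$$

Note that the logarithm is not caused by parallel elements. For $p\ge3$ the cographic matroid of $K_{3,p}$ is 3-connected and has rank $n=2p-2$. The stars of the $p$ vertices on one side give $m-n-p=2$, so it needs at least $\log_2(n+6)-2$ steps.

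## 3 An algorithm for reaching the uniform matroid

By Property 2.2(iv), it is enough to make all the non-leaf vertices of a spanning tree of $G$ equivalent. We use the first round to turn the tree into a collection of arborescences. In each later round the number of elements available to an arborescence doubles. For part (a) of Theorem 2.1 we gain a further factor of two in the rank by choosing $B$ so that the work can be split into two equal halves.

### 3.1 The doubling procedure

**Definition 3.1** *A* kernel *is a set $K\subseteq E$ with a perfect matching $\mu$ of $G[K]$ such that directing the edges of $G[K]$ from $X$ to $B$, and adding the reverse of each edge of $\mu$, gives a strongly connected digraph.*

A round containing $\mu$ makes all the elements of $K$ equivalent. The vertex set of an edge or of a cycle is a kernel. So is that of a cycle together with a path of length three whose ends, and only whose ends, lie on the cycle: add the middle edge of the path to $\mu$.

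A *forest on $K$* is a set $W\subseteq E\setminus K$ in which each element has a *parent*, a $G$-neighbour in $W\cup K$, so that following parents always leads to $K$. An element of $W$ is *inner* if it has a child, and a *leaf* otherwise.

**Theorem 3.1** *Let $t\ge1$, let $(K,\mu)$ be a kernel, and let $W$ be a forest on $K$ such that $G[W]$ has no matching with more than $2^t-2$ edges. Let $A\subseteq E\setminus W$ consist of elements lying in $K$ or adjacent to $K$. Suppose that, whenever an inner element has its parent in $K$, the set $A$ has two elements on the same side of $G$ as that parent.*

*Then, starting from $M^1$, there are $t$ rounds which make $K$ and all the inner elements mutually equivalent. The first consists of $\mu$ and of pairs within $W$, and the others use only elements of $W\cup A$.*

**Proof.** For each inner element $v$ choose a child $f(v)$, taking an inner child whenever there is one. Scan $W$ with parents before children, and pair each inner element $v$ with $f(v)$ unless $v$ is already paired with its parent. We call such a pair $P=\{v,f(v)\}$ a *link*, with *head* $v$. Every inner element lies in a link, and there are at most $2^t-2$ links.

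Round 1 consists of $\mu$ and all the links. If $t=1$ there are no links and we are done. Assume $t\ge2$ and put $q=2^{t-1}$.

The parent of the head of a link lies in $K$ or in another link, so the links form a tree with root $K$. Call a link *positive* if its head is in $B$, and *negative* otherwise. If $R$ is the parent of $P$ in this tree, then after round 1
$$R\to P\ \text{ if $P$ is positive},\qquad P\to R\ \text{ if $P$ is negative}. \tag{4}$$
The children of $P=\{v,f(v)\}$ having the sign of $P$ are headed by the inner children of $f(v)$. Those of the opposite sign are headed by the inner children of $v$ other than $f(v)$.

The *anchor* of a link is its nearest ancestor of the opposite sign, or $K$ if there is none. The links with a given sign and a given anchor form a *family*. A link is *terminal* if it has no child of its own sign.

Every link lies on a path from its anchor to a terminal link of its family. By (4), the arrows along this path all point the same way, so making its ends equivalent makes the whole path equivalent. It is therefore enough to make each terminal link equivalent to its anchor.

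Let $P=\{v,f(v)\}$ be terminal. Define its *target* to be $v$ if $f(v)$ is a leaf, and $f(f(v))$ otherwise. In the second case the target is a leaf belonging to no link. In both cases it is adjacent to $f(v)$.

**Claim 3.1** *The targets, the elements $f(v)$ of the terminal links, and the heads of the anchors other than $K$ are all distinct.*

**Proof.** The only possible coincidence is that the head $v$ of an anchor is the target of that same link. But an anchor has a child of the opposite sign, so $v$ has an inner child. Hence $f(v)$ is inner, and $v$ is not a target. □

Consider a positive family with anchor $Q$. Call $w\in X$ a *worker* for it if $w\to Q$. If $P=\{v,f(v)\}$ is a terminal link of the family, its target $y$ lies in $B$ and
$$w\to Q\to P\to y.$$
So the pair $(w,y)$ may be used in a round, and we say that it *serves* $P$. Afterwards $P$ is equivalent to $Q$, the element $w$ is still a worker, and $f(v)$ is a new worker. Negative families are treated in the same way, exchanging $X$ with $B$ and reversing the arrows.

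A family starting with $a$ workers can thus serve up to
$$a(1+2+\dots+2^{t-2})=a(q-1) \tag{5}$$
terminal links in rounds $2,\dots,t$, in any prescribed order.

A family anchored at $K$ starts with two workers from $A$, which is enough by (5). Any other anchor $Q$ has exactly one family, which starts with the head of $Q$ as its worker. By Claim 3.1 different families use different elements, so they can proceed simultaneously.

This finishes the proof unless a family with anchor $Q\ne K$ has at least $q$ terminal links. As there are at most $2q-2$ links, there is at most one such family. It has at most $2q-3$ links, because $Q$ does not belong to it. By symmetry assume that it is positive.

Descend from $Q$ through negative links to a terminal link $P'$, possibly $Q$ itself, and let $z\in X$ be its target. Then $z\to P'\to Q$, so $z$ is a second worker for the large family. Use it there in rounds $2,\dots,t-1$ only. Compared with (5) this loses a single pair, in the last round, so $2q-3$ links can still be served.

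The family of $P'$ needs $z$ only to serve $P'$. It serves $P'$ last, postponing this to round $t$ if necessary. No element is then used twice in one round. □

### 3.2 Choosing the first base and the kernel

Let $M$ be connected with $n\ge2$. Call a vertex of degree one in $G$ a *pendant*, and say that its neighbour *carries* it. Let $H$ be the graph obtained from $G$ by deleting the pendants. It is connected, and each pendant is carried by a vertex of $H$.

**Property 3.1** *A base $B$ can be found in polynomial time such that $H$ is 2-connected or has at most two vertices.*

**Proof.** Suppose that $H$ has a cut vertex $x$. We exhibit a single exchange which increases the number of edges of $G$. This can happen at most $mn$ times, so the result follows. By duality we may assume $x\in X$.

Each component of $H-x$ lies in a different component of $G-x$, and that component contains an edge. So $G-x$ has a component $D$ containing an edge and satisfying $|D\cap\gamma(x)|\le|\gamma(x)|/2$. Choose $y\in D\cap\gamma(x)$ and put $B'=B-y+x$. Let $C_e$ and $C'_e$ denote fundamental circuits with respect to $B$ and $B'$.

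We have $C'_y=C_x$, and $C'_e=C_e$ for every $e\in X$ not adjacent to $y$. Now let $e\ne x$ be adjacent to $y$. There is at least one such $e$, and $C_e\subseteq D$. By strong circuit elimination, each element of the symmetric difference $C_e\triangle C_x$ lies in a circuit contained in $(C_e\cup C_x)-y\subseteq B'+e$. This circuit must be $C'_e$. Hence
$$|C'_e|\ge|C_e|+|C_x|-2|C_e\cap C_x|\ge|C_e|+|C_x|-|\gamma(x)|=|C_e|+1.$$
Thus $G(M,B')$ has more edges than $G$. □

For a kernel $K$ in $H$, let $K^+$ consist of $K$ and the pendants carried by $K$.

**Property 3.2** *If $H$ is 2-connected, a kernel $K$ in $H$ with $|K\cap B|\ge2$ can be found in polynomial time such that one of the following holds:*

*(i) $K$ has at least four elements on each side;*

*(ii) $H-K$ has no edges and, for each vertex $v$ of $H-K$ carrying a pendant, $K^+$ has at least four elements on the side opposite to $v$.*

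**Proof.** Start with any cycle $C$ of $H$ and improve it as follows, stopping with (i) as soon as its length is at least eight.

If $H-C$ has an edge, 2-connectivity gives a path through this edge which meets $C$ exactly in its two distinct ends. The path has length at least three, while its ends are at distance at most three on $C$. If the path is longer than this distance, substitute it for the shorter arc of $C$. Otherwise $C$ has length six and the path has length three, and together they give (i).

If $H-C$ has no edge, look for a vertex $v$ of $H-C$ carrying a pendant and a vertex $v'\in C$ carrying none, such that $v$ is adjacent to both neighbours of $v'$ on $C$. If they exist, substitute $v$ for $v'$.

Each substitution lengthens $C$, or keeps its length and increases the number of its vertices carrying pendants. So the process stops after a bounded number of substitutions.

If it stops without (i), take $K=V(C)$, and let a vertex $v$ of $H-K$ carry a pendant. Then $v$ has two neighbours on $C$, at distance two along $C$. There are two vertices $v'$ between them if $|C|=4$, and one if $|C|=6$. Each such $v'$ is on the side of $v$ and carries a pendant. Hence $K^+$ has at least $2+2$ or $3+1$ elements on the opposite side. □

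### 3.3 Proof of Theorem 2.1

**Proof.** Sharpness is given by (2) and (3). We prove the upper bounds, starting with (b).

Let $t=\lceil\log_2(n+1)\rceil$. Take a spanning tree $T$ of $G$ and a longest path $z,u,u',\dots$ in $T$. All the $T$-neighbours of $u$, except possibly $u'$, are leaves of $T$. Put $K=\{u,u'\}$ and $A=\{z,u'\}$, and let $W$ consist of all the elements other than $u$ and its $T$-neighbours.

Rooting $T$ at $u$ makes $W$ a forest on $K$ in which the only parent in $K$ is $u'$. The elements $z$ and $u'$ lie on the same side, and $|W\cap B|\le n-1\le2^t-2$. Theorem 3.1 applies, and by Property 2.2(iv) the matroid $M^{t+1}$ is uniform.

For (a), let $t=\lceil\log_2(n+2)\rceil-1$, so that $t\ge1$ and
$$n-2\le2(2^t-2). \tag{6}$$
Choose $B$ by Property 3.1. If $H$ is a vertex or an edge, at most one round is needed, by Property 2.2(iv). Otherwise choose $K$ by Property 3.2.

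**Claim 3.2** *The vertices of $H-K$ can be listed so that each has a neighbour which is earlier or in $K$, and a neighbour which is later or in $K$.*

**Proof.** This is the usual construction of an $st$-numbering. While some vertex is neither listed nor in $K$, 2-connectivity gives a path with a non-empty interior consisting of such vertices, and with distinct ends $u,u'$ which are listed or in $K$. If both ends are in $K$, insert the interior, in order, at the front of the list. Otherwise name the ends so that $u$ is listed and $u'$ is later or in $K$, and insert the interior immediately after $u$, in order from $u$ to $u'$. □

Mark the vertices of $H-K$ which belong to $B$ or carry a pendant. A marked vertex of $X$ carries a pendant in $B$, so the marked vertices inject into $B\setminus K$, and there are at most $n-2$ of them. By (6) we can cut the list into an initial part $V_1$ and a final part $V_2$, each with at most $2^t-2$ marked vertices.

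Let $W_i$ consist of $V_i$ and the pendants it carries. By Claim 3.2 both are forests on $K$: take as parents earlier neighbours for $V_1$ and later neighbours for $V_2$, or neighbours in $K$. Every edge of $G[W_i]$ has a marked end, since its end in $B$ is either marked or a pendant. Hence $G[W_i]$ has no matching with more than $2^t-2$ edges.

Next, if an inner element of either forest has its parent in $K$, then $K^+$ has four elements on the side of that parent. This is clear in case (i) of Property 3.2, and in case (ii) every inner element carries a pendant. So there are disjoint sets $A_1,A_2\subseteq K^+$ satisfying the hypothesis of Theorem 3.1 for $W_1$ and $W_2$, respectively.

The two resulting schedules share $\mu$ in round 1 and otherwise use disjoint sets of elements in each round. Additional pairs destroy no arrows, so the schedules can be run simultaneously. By Property 2.2(iv), $M^{t+1}$ is uniform.

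All these constructions take polynomial time, and the oracle is needed only to find bases and their fundamental graphs. □

**Example**

Consider $D_6$, with parallel pairs $Z_i=\{a_i,b_i\}$ for $i=1,\dots,7$, and take $B=\{a_2,\dots,a_7\}$. Then $H$ is complete bipartite between $\{a_1,b_1\}$ and $B$, and each $a_i\in B$ carries the pendant $b_i$. The cycle $a_1a_2b_1a_3$ is a kernel, and the links are $Z_4,\dots,Z_7$. In round 2 they are served by the four workers $a_1,b_1,b_2,b_3$. The resulting sequence is as follows.

| step | base | constraints dropped |
|---|---|---|
| 1 | $a_2,a_3,a_4,a_5,a_6,a_7$ | $Z_1$ |
| 2 | $a_1,b_1,b_4,b_5,b_6,b_7$ | $Z_2,Z_3$ |
| 3 | $a_1,b_1,a_2,b_2,a_3,b_3$ | $Z_4,Z_5,Z_6,Z_7$ |

Note that the last two bases are dependent in $D_6$.

## 4 Other sequences of bases

### 4.1 Bases of the original matroid

The logarithmic bound depends on using bases created along the way.

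**Theorem 4.1** *Every base $B$ of a connected matroid $M$ of rank $n\ge2$ starts a complete sequence of $n+1$ bases of $M$. For $D_n$, no shorter sequence of bases of $D_n$ is complete.*

**Proof.** Choose $x_1\in X$ with $|\gamma(x_1)|$ maximum and put $N_1=\gamma(x_1)$. While $U=N_1\cup\dots\cup N_{j-1}$ differs from $B$, connectivity of $G$ gives $x_j\in X$ such that $\gamma(x_j)$ contains some $u_j\in U$ and $N_j=\gamma(x_j)\setminus U$ is non-empty. We obtain a partition $N_1,\dots,N_h$ of $B$. Form $n$ rounds, one for each $y\in B$, consisting of the pair $(x_j,y)$ with $y\in N_j$.

For $j=2,\dots,h$, choose $y\in N_{j+1}\setminus\gamma(x_j)$, reading the index $h+1$ as $1$, and add the pair $(x_j,u_j)$ to the round of $y$. Such a $y$ clearly exists if $j<h$. It also exists if $j=h$, since otherwise $\gamma(x_h)$ would properly contain $\gamma(x_1)$. No round receives more than one extra pair.

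Each round gives a base of $M$. Indeed, in a round with two pairs, exchanging $y$ for $x_{j+1}$ leaves the fundamental circuit of $x_j$ unchanged, and we can then exchange $u_j$ for $x_j$. After all the rounds, the elements of $N_j$ are equivalent to $x_j$ and, for $j\ge2$, to $u_j$. So Property 2.2(iv) applies with $S=B$.

Finally, each base of $D_n$ saturates all but one of the $n+1$ parallel pairs, so by (1) at least $n+1$ such bases are needed. □

### 4.2 The longest sequences

Call a sequence *strict* if $M^j\ne M^{j-1}$ for all $j$. By Property 2.1 a step preserves connectivity. Hence, by Theorem 2.1, a strict sequence for a connected matroid of rank at least two can always be extended until it is complete.

We shall use the following construction. Given a simple graph $\Gamma$ on $\{1,\dots,n\}$, add a vertex $0$ adjacent to all the others and double every edge. Let $M_\Gamma$ be the resulting graphic matroid, and let $B=\{y_1,\dots,y_n\}$, where $y_i$ is a copy of the edge $0i$. We identify subsets of $B$ with sets of indices.

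Every $\theta(J)$ is cyclic, because the edges are doubled. If $x$ is a copy of the edge $ij$ of $\Gamma$, then by Property 2.2(ii) the pair $(x,y_i)$ removes exactly the sets $\theta(J)$ with $i\in J$ and $j\notin J$. We say that it *adds the arc* $(i,j)$. Thus $\theta(J)$ remains as long as no added arc leaves $J$.

**Theorem 4.2** *A strict sequence for a matroid of rank $n\ge2$ has length at most $\binom{n+1}{2}$. This length is attained by the connected graphic matroid $M_{K_n}$.*

**Proof.** Consider a step after the first. It removes some cyclic closed set $Z$. By Property 2.2(ii) and (iii), its round has a pair $(x,y)$ with $y\in Z$ and $x\notin Z$. Since $Z$ is closed in $M$, some $y'\in\gamma(x)$ is not in $Z$. So $y\to y'$ fails before the step, whereas $y\to x\to y'$ holds after it.

Either $y$ and $y'$ were incomparable, which can happen at most $\binom n2$ times, or two equivalence classes of $B$ merge, which can happen at most $n-1$ times. The length is therefore at most
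$$1+\binom n2+(n-1)=\binom{n+1}2.$$

In $M_{K_n}$ the first step, with the base $B$ above, removes the parallel class of the edge $12$. Next add the arcs $(i,j)$ with $i<j$, one per step, in order of non-increasing $j-i$. Just before $(i,j)$ is added, the set $J$ of vertices reachable from $i$ does not contain $j$, so the step removes $\theta(J)$. Finally add $(i+1,i)$ for $i=1,\dots,n-1$ in turn; this removes $\theta(\{i+1,\dots,n\})$. All $\binom{n+1}2$ steps change the matroid. □

### 4.3 The complexity of finding a shortest sequence

We have $d(M,B)=1$ exactly when $G$ is complete bipartite. The next case is already hard.

**Theorem 4.3** *Given a connected graph with cycle matroid $M$ and a spanning tree $B$, it is NP-complete to decide whether $d(M,B)\le2$.*

**Proof.** A certificate is a base of $M_B$ all of whose fundamental circuits are spanning. It can be checked in polynomial time, since independence in $M_B$ is tested by bipartite matching [4].

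For hardness take $M=M_\Gamma$ with $n\ge3$. Since each $\theta(\gamma(x))$ is cyclic, the pairs available in $M^1$ are exactly the edges of $G$. Pairing $y_i$ with its parallel copy removes nothing. Hence one round adds at most one arc leaving each vertex, along an edge of $\Gamma$.

The matroid $M^2$ is uniform if and only if an arc leaves every non-empty proper subset $J$, that is, if and only if the arcs form a strongly connected digraph on $\{1,\dots,n\}$. With out-degrees at most one, this means a directed Hamiltonian cycle. Conversely, the arcs of any oriented Hamiltonian cycle of $\Gamma$ can be added in one round. So $d(M_\Gamma,B)\le2$ if and only if $\Gamma$ is Hamiltonian, which is NP-complete to decide [6]. □

## 5 Conclusions

For connected matroids of rank $n\ge2$ we have determined the worst-case number of base-matroid steps needed to reach the uniform matroid. It is $\lceil\log_2(n+2)\rceil$ with the best choice of bases, $n+1$ with the best choice among the original bases, and $\binom{n+1}2$ with the worst choice that makes progress at every step.

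Two questions remain open. The first is how well $d(M)$ and $d(M,B)$ can be approximated in polynomial time for an individual matroid. The second is the expected number of steps when each base is drawn uniformly at random from the current matroid.

## References

[1] Bonin, J. E., J. P. S. Kung and A. de Mier. Characterizations of Transversal and Fundamental Transversal Matroids. *Electronic Journal of Combinatorics* 18, 2011; arXiv:1009.3435.

[2] Brualdi, R. A. Comments on Bases in Dependence Structures. *Bulletin of the Australian Mathematical Society* 1, 1969, pp 161-167.

[3] Cho, C. and J. Oxley. Weak Maps and the Tutte Polynomial. arXiv:2501.15606, 2025.

[4] Dell'Amico, M., F. Maffioli and F. Malucelli. The Base-Matroid and Inverse Combinatorial Optimization Problems. *Discrete Applied Mathematics* 128, 2003, pp 337-353. (We refer to the preprint version.)

[5] Ferroni, L. and L. Vecchi. Matroid Relaxations and Kazhdan-Lusztig Non-Degeneracy. *Algebraic Combinatorics* 5, 2022; arXiv:2104.14531.

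[6] Garey, M. R. and D. S. Johnson. *Computers and Intractability*. Freeman, San Francisco, 1979.

[7] Hedetniemi, S. M., S. T. Hedetniemi and A. L. Liestman. A Survey of Gossiping and Broadcasting in Communication Networks. *Networks* 18, 1988, pp 319-349.

[8] Lempel, A., S. Even and I. Cederbaum. An Algorithm for Planarity Testing of Graphs. In *Theory of Graphs* (Rome, 1966), Gordon and Breach, New York, 1967, pp 215-232.

[9] Maffioli, F. and N. Zagaglia Salvi. On Some Properties of Base-Matroids. *Discrete Applied Mathematics* 154, 2006, pp 1401-1407.

[10] Maffioli, F. and N. Zagaglia Salvi. A Characterization of the Base-Matroids of a Graphic Matroid. *Contributions to Discrete Mathematics* 5(1), 2010, pp 1-6.

[11] Oxley, J. *Matroid Theory*, second edition. Oxford University Press, Oxford, 2011.
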